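# Broadcast Caching of Three Correlated Files with Two Receivers: Exact Ranges, Smaller Gaps, and the Full Trade-off for Linear Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the peak rate-memory trade-off of a broadcast network with two cache-aided receivers and three correlated discrete memoryless files. For symmetric sources, Hassanzadeh, Tulino, Llorca and Erkip gave a scheme that is optimal for large caches and otherwise within $\frac12H(X_2,X_3|X_1)$ of optimal. We propose a scheme for arbitrary sources that is optimal on a large-cache range containing theirs. It is also optimal on a second interval, which ends at half of the library entropy. At every cache size it is within $\frac16\min_iH(X_1,X_2,X_3|X_i)$ and within a factor $13/9$ of optimal. No lower bound that depends only on joint entropies can certify a constant below $1/6$. When the files have equal entropies, we show that the new linear segment of the trade-off extends no further to the left. For linear sources, and for files built from independent shared subfiles of any sizes, we determine the trade-off at every cache size. For general sources it remains undetermined on two intervals.

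## I. Introduction

Receiver caches allow one coded transmission to serve several demands [3]. When the files are correlated, the caches and the transmission can also exploit that correlation. With a single receiver, the problem is governed by the Gray-Wyner network [4]–[6]. With two receivers, the trade-off is known for independent files of equal size [9], [10]. Libraries made of independent shared subfiles were studied in [7], and Wan *et al.* [8] proved optimality results for them under uncoded placement.

The closest work is that of Hassanzadeh, Tulino, Llorca and Erkip [1], on two receivers and three files with a general joint distribution. They compress the library into seven Gray-Wyner descriptions, which they then cache as independent files. For symmetric sources, their main result [1, Theorem 3] proves optimality for large caches. Elsewhere it bounds the gap by
$$\delta=\tfrac12H(X_2,X_3|X_1)-\tilde\rho,$$
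or by $\delta/2$ on an intermediate range. Here $\tilde\rho$ is a private Gray-Wyner rate, defined in Sec. III. The extended version [2] reports a guarantee of the same form, and we know of no stronger one for general sources.

We keep the statistical dependence available in both phases, using Slepian-Wolf binning. Our contributions are as follows.

- For every source, we find the optimal rate for cache sizes between $\delta$ and half of the library entropy. We also find it on a large-cache range that contains the range of [1]. No symmetry is assumed.
- We reduce the gap $\delta$ of [1] to $\delta/4$ below the first of these ranges and to at most $2\delta/3$ between them. The gap $\delta/2$ becomes $2\delta/5$. For symmetric sources, the gap is never more than $\frac16H(X_2,X_3|X_1)$.
- We determine the whole trade-off for linear sources and for independent shared subfiles of arbitrary sizes. The converse allows arbitrary codes. It settles the corner point left open in [1, Sec. IV-A].
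- For files of equal entropy, we prove that $\delta$ is exactly the cache size at which the new linear segment begins.

Sec. II gives the model. Sec. III describes the coding tools, and Sec. IV derives the achievable rates. Sec. V contains the lower bounds and the main results, and Sec. VI concludes.

## II. System Model and Problem Statement

We use the model of [1]. The files $X_1^F,X_2^F,X_3^F$ consist of $F$ i.i.d. copies of a finite-alphabet triple $X=(X_1,X_2,X_3)$. Before the demands are known, receiver $k\in\{1,2\}$ stores a function $Z_k$ of the library, of at most $FM$ bits. If receiver 1 requests file $i$ and receiver 2 requests file $j$, the sender broadcasts a binary string $Y_{ij}$ over an error-free link. Each receiver decodes its file from its cache, the demands and $Y_{ij}$.

**Definition 1.** A pair $(M,R)$ is achievable if there are schemes with $F\to\infty$ whose error probabilities vanish for all demands and for which $\limsup\max_{i,j}\mathbb E[\mathrm{length}(Y_{ij})]/F\le R$. The optimal peak rate $R^*(M)$ is the least $R$ such that $(M,R)$ is in the closure of the achievable set.

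Define
$$h_1=\max_iH(X_i),\qquad h_2=\max_{i\ne j}H(X_i,X_j),\qquad h_3=H(X),$$
$$b=2h_2-h_1-h_3,\qquad c=h_3-h_2 .$$
Submodularity of entropy gives $b,c\ge0$, and
$$h_2-h_1=b+c\le h_1,\qquad h_3-h_1=b+2c. \tag{1}$$
We consider $0\le M\le h_3$. Three cache sizes will recur:
$$M_1=\frac b2,\qquad M_2=h_1+\frac c2,\qquad M_3=h_2-\frac c2=M_2+b .$$

As in [1], a source is *symmetric* if all $H(X_i)$ are equal and all $H(X_i,X_j)$ are equal. In that case $b=I(X_2;X_3|X_1)$, $c=H(X_3|X_1,X_2)$ and $h_3-h_1=H(X_2,X_3|X_1)$.

## III. Proposed Correlation-Aware Scheme

### A. Gray-Wyner Network

Let $\mathcal G$ be the closed rate region of the Gray-Wyner network with one common description, of rate $r_0$, and three private descriptions, of rates $r_1,r_2,r_3$. File $i$ must be recoverable from the common description and private description $i$. We use two standard facts [4], [12].

- For every finite auxiliary variable $U$, the tuple $\big(I(U;X),H(X_1|U),H(X_2|U),H(X_3|U)\big)$ is in $\mathcal G$. The same holds for auxiliaries on blocks of letters, after dividing by the block length.
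- A tuple stays in $\mathcal G$ if a rate is increased, or if rate is moved from a private description to the common one.

Define
$$\tilde\rho=\max\{r\ge0:(h_3-3r,r,r,r)\in\mathcal G\},\qquad \delta=\frac{h_3-h_1}{2}-\tilde\rho .$$
This is the parameter $\tilde\rho$ of [1]. Their network also has three descriptions common to two files, but merging these into the common description changes neither the total rate nor the private rates.

The common description and two private ones determine two files, so $h_3-\tilde\rho\ge h_2$. Hence
$$\tilde\rho\le c,\qquad \delta=\frac b2+(c-\tilde\rho),\qquad 0\le M_1\le\delta\le\frac{h_3}2\le M_2\le M_3\le h_3. \tag{2}$$

### B. Binning Conventions

A *bin of $S$ at rate $t$* is a uniformly random bin index of the sequence $S^F$, of $Ft$ bits. Different bins are drawn independently. By the Slepian-Wolf theorem [11], a receiver that knows $T^F$ and bins of $S$ of total rate above $H(S|T)$ recovers $S^F$ with vanishing error probability. In particular, $S$ can be stored or sent at rate $H(S)$.

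Each scheme below has finitely many decoding steps, so a union bound gives one choice of bins that works for all of them. We omit arbitrarily small rate increments, since the achievable set is closed by definition.

Let $(r_0,r,r,r)\in\mathcal G$. By Fano's inequality, the common description $U$ of a good code of length $n$ satisfies $H(U)\le n(r_0+\epsilon)$ and $H(X_i^n|U)\le n(r+\epsilon)$. We treat $n$-blocks as letters and divide all rates by $n$. Up to the omitted increments, we may therefore assume that $U$ is a function of $X$ with
$$H(U)\le r_0,\qquad H(X_i|U)\le r\quad(i=1,2,3). \tag{3}$$

### C. Exchange Scheme

A *pattern* consists of two cache contents $Z',Z''$ and, for each file $j$, two messages $Y'_j,Y''_j$. With vanishing error probability, they must satisfy two conditions:

- file $j$ is decodable from $(Z',Y_j')$, and also from $(Z'',Y_j'')$;
- $Y_j'$ is computable from $Z''$, and $Y_j''$ is computable from $Z'$.

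The pattern has *profile* $(m;n_1,n_2,n_3)$ if the two caches have total rate at most $m$, and the two messages for file $j$ have total rate at most $n_j$. By splitting the block, any convex combination of profiles is again a profile.

**Lemma 1.** A profile $(m;n_1,n_2,n_3)$ yields the achievable pair $\big(m/2,\ \max_jn_j/2\big)$.

*Proof.* On the first half of the block, receiver 1 stores $Z'$ and receiver 2 stores $Z''$. On the second half they swap roles. For demand $(i,j)$, receiver 1 needs $Y_i'$ on the first half and $Y_i''$ on the second. This string has rate at most $n_i/2$, and receiver 2 can compute it. Likewise, receiver 2 needs a string of rate at most $n_j/2$ that receiver 1 can compute. The sender pads the shorter string with zeros and broadcasts the XOR. ∎

This is the two-receiver delivery of [3]. The work lies in finding patterns whose messages are known to the other receiver even when the files share no subfiles.

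## IV. Achievable Rates

Throughout this section $\{s,t,u\}=\{1,2,3\}$, and messages that are not specified are empty. Put
$$\beta_s=b+h_1-H(X_s)\ \ge b .$$

**Theorem 1.** For every source, the following pairs $(M,R)$ are in the closure of the achievable set:
$$
\begin{aligned}
\mathsf O&=(0,\ h_2),\\
\mathsf A&=(\delta,\ h_1+\tilde\rho),\\
\mathsf B(r_0,r)&=\Big(\frac{h_3+r_0}2,\ \frac r2\Big), &&(r_0,r,r,r)\in\mathcal G,\\
\mathsf C(\sigma)&=\Big(h_3-\frac{c+\sigma}2,\ \frac{c+\sigma}6\Big), &&\sigma\in\{c,2\tilde\rho\},\\
\mathsf D(\alpha)&=\Big(M_3-\frac\Gamma2,\ \frac{c+\Gamma-\min_s\alpha_s\beta_s}2\Big), &&\Gamma=\textstyle\sum_s\alpha_s\beta_s,\\
\mathsf E&=\Big(M_2,\ \frac{4b+5c}6\Big).
\end{aligned}
$$
Here $\alpha$ is any probability vector on $\{1,2,3\}$.

*Proof.* For $\mathsf O$, compress the requested files jointly and send them.

*Point $\mathsf A$.* Take $U$ as in (3), with $(r_0,r)=(h_3-3\tilde\rho,\tilde\rho)$. On the first half of the block, receiver 1 stores nothing and receiver 2 stores a bin of $U$ at rate $2\delta$. For demand $(i,j)$, send on this half:

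- $X_i$, at rate $H(X_i)$;
- a second bin of $U$, at rate $h_1-H(X_i)$;
- a bin of $X_j$, at rate $\tilde\rho$.

Both receivers obtain $X_i$. Moreover,
$$H(U|X_i)=H(U)+H(X_i|U)-H(X_i)\le h_3-2\tilde\rho-H(X_i)=2\delta+h_1-H(X_i).$$
So receiver 2 decodes $U$, and then $X_j$. Swapping the receivers on the second half gives $\mathsf A$.

*Point $\mathsf B$.* Take $U$ as in (3), $Z'=U$ and $Z''=X$. Let $Y_j'$ be a bin of $X_j$ at rate $r$. The profile is $(h_3+r_0;r,r,r)$.

For $\mathsf C$ and $\mathsf D$, let $\Lambda_s$ consist of $(X_t,X_u)$ and a bin of $X_s$ at rate $h_2-H(X_t,X_u)$. It has rate $h_2$. A receiver holding $\Lambda_s$ needs a further bin of $X_s$ at rate $c$ to decode file $s$, and nothing for the other two files. Any cache that determines $X_s$ can compute this further bin.

*Point $\mathsf C$.* The caches $Z'=\Lambda_s$ and $Z''=\Lambda_t$ give $m=2h_2$, $n_s=n_t=c$ and $n_u=0$. Averaging over $u$ gives $\mathsf C(c)=(h_2,c/3)$.

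Next take $Z'=(U,X_s)$ and $Z''=\Lambda_s$, with $U$ as for point $\mathsf A$. Let $Y_t'$ and $Y_u'$ be bins of $X_t$ and $X_u$ at rate $\tilde\rho$. Both are computable from $\Lambda_s$. Since $H(U,X_s)\le h_3-2\tilde\rho$, we get $m=h_2+h_3-2\tilde\rho$, $n_s=c$ and $n_t=n_u=\tilde\rho$. Averaging over $s$ gives $\mathsf C(2\tilde\rho)$.

*Point $\mathsf D$.* Take $Z'=X_s$ and $Z''=\Lambda_s$. Let $Y_t'$ and $Y_u'$ be bins of $X_t$ and $X_u$ at rate $h_2-H(X_s)=c+\beta_s$. Then $m=2M_3-\beta_s$, $n_s=c$ and $n_t=n_u=c+\beta_s$. Using this pattern on a fraction $\alpha_s$ of the block gives $m=2M_3-\Gamma$ and $n_j=c+\Gamma-\alpha_j\beta_j$.

*Point $\mathsf E$.* Let $\phi_s$, $\phi_t$, $\phi_u$ be bins of $X_s$, $X_t$, $X_u$ at the respective rates $H(X_s|X_t)$, $H(X_t|X_s)$, $H(X_u|X_s,X_t)$. Put $x=\big(H(X_s,X_t)-h_1\big)^+$.

- $Z'$ consists of $X_s$ and the initial part, of rate $h_1-H(X_s)$, of the concatenation $(\phi_t,\phi_u)$. It has rate $h_1$. The message $Y_t'$ is the rest of $\phi_t$, of rate $x$. The message $Y_u'$ is the rest of the concatenation, of rate $h_3-h_1$.
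- $Z''$ consists of $X_t$, $\phi_u$, and all of $\phi_s$ except a final part of rate $x$. It has rate $h_3-x$. Both $Y_s''$ and $Y_u''$ equal that final part.

In either role, a receiver that requests file $u$ first decodes $(X_s,X_t)$ and then uses $\phi_u$. The cache $Z''$ determines $(\phi_t,\phi_u)$, and $Z'$ determines $\phi_s$. So this is a pattern, with
$$m=h_1+h_3-x,\qquad n_s=n_t=x,\qquad n_u=h_3-h_1+x. \tag{4}$$
The pattern for $\mathsf B$ with constant $U$ has profile $(h_3;h_1,h_1,h_1)$, so (4) is also a profile when $x$ is replaced by $h_1$. By (1), $x\le b+c\le h_1$. A convex combination therefore gives (4) with $b+c$ in place of $x$. Averaging over $u$ yields $m=2M_2$ and $n_j=(4b+5c)/3$. ∎

Let $R^{UB}(M)$ be the lower convex envelope of these pairs. By memory sharing, $R^*\le R^{UB}$.

**Remark 1.** Point $\mathsf A$ adapts the scheme of [10] for independent files, in which one receiver has no cache and the other stores parities. The family $\mathsf B$ contains the corner points of [1] with $M\ge\rho_0+\frac32(\rho'+\rho)$, in the notation of that paper. The points $\mathsf A$, $\mathsf C$, $\mathsf D$ and $\mathsf E$ use dependence that a correlation-unaware second step discards.

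## V. Optimality Results

### A. Lower Bound on $R^*(M)$

Let $K_{ij}$ be the Gács-Körner common part of $X_i$ and $X_j$, that is, the finest variable that is a function of each [13]. Put
$$J=\max_{\{i,j,k\}=\{1,2,3\}}\big[H(X_i,X_j)+H(X_k,K_{ij})\big].$$

**Theorem 2.** For every source, $R^*(M)$ is at least each of
$$\ell_1=h_2-2M,\qquad \ell_2=\frac{h_1+h_3}2-M,\qquad \ell_3=\frac{h_2+h_3}4-\frac M2,$$
$$\ell_4=\frac{h_3-M}3,\qquad \ell_5=\frac{2h_3+J}6-\frac{2M}3 .$$

*Proof.* Take a sequence of codes approaching $(M,R)$. In this proof $X_i$ and $K=K_{12}$ denote length-$F$ sequences, entropies are divided by $F$, and $\gtrsim$ denotes an inequality up to $o(1)$.

We have $M\gtrsim H(Z_k)$. We also have $R\gtrsim H(Y_{ij})$, because the length of $Y_{ij}$ has entropy $O(\log F)$ before normalization. Say that $N$ *determines* $T$ if $H(T|N)=o(1)$. By Fano's inequality, $(Z_1,Y_{ij})$ determines $X_i$ and $(Z_2,Y_{ij})$ determines $X_j$. By submodularity, if $N_1$ and $N_2$ each determine $T$, then
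$$H(N_1)+H(N_2)\gtrsim H(T)+H(N_1,N_2). \tag{5}$$
Each argument below applies to every labeling of the files.

The collection $(Z_1,Z_2,Y_{12})$ determines $(X_1,X_2)$, which gives $\ell_1$. The collection $(Z_1,Y_{11},Y_{22},Y_{33})$ determines $X$, which gives $\ell_4$.

Each of $(Z_1,Y_{12})$ and $(Z_2,Y_{31})$ determines $X_1$, and together they determine $X$. So (5) gives $2M+2R\gtrsim H(X_1)+h_3$, which is $\ell_2$.

Now let $N_1=(Z_1,Y_{13},Y_{23})$ and $N_2=(Z_2,Y_{31},Y_{32})$. Each determines $(X_1,X_2)$, and together they determine $X$. Hence
$$2M+4R\gtrsim H(N_1)+H(N_2)\gtrsim H(X_1,X_2)+h_3, \tag{6}$$
which is $\ell_3$.

Finally, $(Z_1,Y_{13})$ and $(Z_1,Y_{23})$ each determine $(Z_1,K)$. By (5),
$$
\begin{aligned}
2M+3R&\gtrsim H(Z_1,Y_{13})+H(Z_1,Y_{23})+H(Y_{31}|Z_1,K)\\
&\gtrsim H(N_1)+H(Z_1,K,Y_{31}).
\end{aligned}
$$
In the same way, $2M+3R\gtrsim H(N_2)+H(Z_2,K,Y_{23})$. The collections $(Z_1,K,Y_{31})$ and $(Z_2,K,Y_{23})$ each determine $(X_3,K)$, and together they determine $X$. Adding the two inequalities, and using (5) and the second inequality in (6), gives
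$$4M+6R\gtrsim H(X_1,X_2)+H(X_3,K)+2h_3 .$$
This is $\ell_5$. ∎

**Remark 2.** The bounds $\ell_1,\ell_2,\ell_4$ are from [1, Theorem 2]. The bound $\ell_3$ strengthens the remaining bound there, $(h_2-M)/2$. Pairing caches with transmissions through (5) goes back to [3]; see also [9]. Common parts were used in converses for linear caching codes in [19]. Here $K_{ij}$ belongs to the source, so $\ell_5$ holds for all codes.

Write $L=\max\{\ell_1,\ell_2,\ell_3,\ell_4\}$. It equals $\ell_1,\ell_2,\ell_3,\ell_4$ on the successive intervals with end points $0,M_1,M_2,M_3,h_3$, and
$$L(M_1)=h_1+c,\qquad L(M_2)=\frac{b+c}2,\qquad L(M_3)=\frac c2. \tag{7}$$

### B. Optimality of the Proposed Scheme

The next theorem is our main result. Let
$$M_0=h_3-\frac c2-\max\Big\{\frac c2,\ \tilde\rho\Big\},\qquad \Delta(M)=R^{UB}(M)-L(M).$$
By Theorem 2, $0\le R^{UB}-R^*\le\Delta$.

**Theorem 3.** For every source, the following hold.

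(a) The proposed scheme is optimal on two intervals:
$$R^*(M)=\begin{cases}\dfrac{h_1+h_3}2-M,&\delta\le M\le\dfrac{h_3}2,\\[2mm] \dfrac{h_3-M}3,&M_0\le M\le h_3.\end{cases}$$

(b) The gap satisfies
$$\Delta(M)\le\begin{cases}\min\{\delta/4,\ b/2\},&0\le M\le\delta,\\ \min\{b/3,\ (h_3-h_1)/6\},&h_3/2\le M\le h_3.\end{cases}$$

(c) For all $M\in[0,h_3]$,
$$R^{UB}(M)-R^*(M)\le\frac{h_3-h_1}6,\qquad R^{UB}(M)\le\frac{13}9R^*(M).$$

(d) Suppose the seven-description region of [1] contains a tuple with common rate $\tilde\rho_0$, pair rates $\tilde\rho'$ and private rates $\tilde\rho$, where $\tilde\rho_0+3\tilde\rho'+3\tilde\rho=h_3$. Then
$$\Delta(M)\le\frac{2\delta}5\qquad\text{for }\ h_3-\tfrac32(\tilde\rho'+\tilde\rho)\le M\le h_3-\tfrac32\tilde\rho .$$

*Proof.* (a) The points $\mathsf A$ and $\mathsf B(0,h_1)=(h_3/2,h_1/2)$ lie on $\ell_2$. The points $\mathsf C(\max\{c,2\tilde\rho\})$ and $\mathsf B(h_3,0)=(h_3,0)$ lie on $\ell_4$, and the former has cache size $M_0$. Memory sharing and Theorem 2 prove (a), and show that $\Delta=0$ on both intervals.

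(b) The function $\Delta$ is convex on each interval where $L$ is linear. It vanishes at $0$, $\delta$, $h_3/2$ and $h_3$. By (2), it suffices to bound $\Delta(M_1)$ for the first range, and $\Delta(M_2)$ and $\Delta(M_3)$ for the second.

Label the files so that $H(X_1)=h_1$, and hence $\beta_1=b$. If $b=0$, then $M_1=0$, $M_2=M_3$ and $\mathsf D(1,0,0)=(M_3,c/2)$. All three gaps then vanish. Assume from now on that $b>0$, so that $\delta>0$ and every $\beta_s>0$.

*At $M_1$.* The point $\mathsf O$ lies $b/2$ above $\ell_2$, and $\mathsf A$ lies on $\ell_2$. Their chord gives
$$\Delta(M_1)\le\frac b2\Big(1-\frac b{2\delta}\Big)\le\min\Big\{\frac\delta4,\frac b2\Big\}. \tag{8}$$

*At $M_2$.* The point $\mathsf E$ and (7) give $\Delta(M_2)\le(b+2c)/6$.

For a second bound, take $\alpha_s=b/(3\beta_s)$ for $s=2,3$, so that $\alpha_1\in[1/3,1]$. Then $\min_s\alpha_s\beta_s=b/3$ and $\Gamma\le5b/3$. So $\mathsf D(\alpha)$ has cache size at least $M_3-b=M_2$. Its coordinates sum to $h_2-b/6$, whereas $M+\ell_2(M)=h_2-b/2$. Thus it lies $b/3$ above $\ell_2$. Its chord with $(h_3/2,h_1/2)$ passes over $M_2$, and therefore
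$$\Delta(M_2)\le\min\Big\{\frac b3,\frac{b+2c}6\Big\}. \tag{9}$$

*At $M_3$.* The point $\mathsf D(1,0,0)=\big(M_3-b/2,(b+c)/2\big)$ lies $b/3$ above $\ell_4$. Its chord with $(h_3,0)$ gives $\Delta(M_3)\le b/3$.

Now choose $\alpha$ so that all products $\alpha_s\beta_s$ have the same value $\gamma$. Then $\mathsf D(\alpha)=(M_3-3\gamma/2,\ c/2+\gamma)$. The quantity $R+\frac23(M-M_3)$ equals $c/2$ at this point, and equals $2c/3$ at $\mathsf C(c)=(M_3+c/2,\ c/3)$. Their chord gives $R^{UB}(M_3)\le2c/3$. Hence
$$\Delta(M_3)\le\min\Big\{\frac b3,\frac c6\Big\}. \tag{10}$$
Since $b+2c=h_3-h_1$, (8)–(10) prove (b).

(c) The additive bound follows from (a), (b) and $\delta/4\le(h_3-h_1)/8$.

For the factor, $R^{UB}-\frac{13}9L$ is convex on each linear piece of $L$. So it suffices to check $\Delta\le\frac49L$ at $M_1,M_2,M_3$. By (1) and (7)–(10),
$$\Delta(M_1)\le\frac{b+2c}8\le\frac{L(M_1)}8,\qquad \Delta(M_3)\le\frac{L(M_3)}3,$$
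$$\Delta(M_2)\le\frac13\cdot\frac b3+\frac23\cdot\frac{b+2c}6=\frac49L(M_2).$$

(d) Let $0\le y\le\tilde\rho'$ and $e=c-\tilde\rho$. Copy a part of rate $y$ of each pair description into the private descriptions of both of its files. Move the remainder to the common description. This gives a point of $\mathcal G$ with $r_0=h_3-3y-3\tilde\rho$ and $r=2y+\tilde\rho$, and hence the pair
$$\mathsf B(r_0,r)=\big(h_3-\tfrac32(y+\tilde\rho),\ y+\tfrac12\tilde\rho\big).$$
As $y$ varies, its cache size covers the stated range. The pair lies $\delta-y/2$ above $\ell_2$ and $(y+e)/4$ above $\ell_3$. Since $L\ge(\ell_2+2\ell_3)/3$, we get $\Delta\le\delta/3+e/6$.

The cache size is at least $h_3/2$, so (b) and (2) also give $\Delta\le b/3=2(\delta-e)/3$. Averaging these two bounds with weights $4/5$ and $1/5$ gives $2\delta/5$. ∎

**Remark 3.** Theorem 3 strengthens each clause of [1, Theorem 3].

- The optimal range in [1] is $M\ge h_3-\frac32\tilde\rho$. Our threshold $M_0$ is smaller by at least $(c-\tilde\rho)/2$. If $\tilde\rho=c$, then $M_0=M_3$, and $\ell_3$ shows that this segment cannot be extended.
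- The gap $\delta$ becomes $\delta/4$ on $[0,\delta]$, zero on $[\delta,h_3/2]$, and at most $b/3\le2\delta/3$ beyond.
- The gap $\delta/2$ becomes $2\delta/5$.

In addition, the trade-off is now known on all of $[0,h_3/2]$ when $c=0$, and at every cache size when $b=0$.

**Remark 4.** The improvement requires a different scheme. Consider a symmetric source with full support whose files are not independent. The rate in [1, Theorem 1] is at least
$$\tfrac12\big[(\rho_0+3\rho'+3\rho)+(\rho_0+2\rho'+\rho)\big]-M .$$
The two sums are at least $h_3$ and $h_1$. Since the rate region is closed, reaching $\ell_2$ requires a tuple for which both are tight.

Ahlswede and Körner [18] showed that a two-file Gray-Wyner tuple with $r_0+r_i=H(X_i)$ for $i=1,2$ has $r_0\le H(K_{12})$. Here $H(K_{12})=0$, and the descriptions shared by files 1 and 2 have rate $\rho_0+\rho'$. So $\rho_0=\rho'=0$ and $h_3=3h_1$, contradicting dependence. The scheme of [1] is thus strictly suboptimal throughout $[\delta,h_3/2]$ for these sources.

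**Example 1.** Let the $X_i$ be independent observations of a uniform bit through binary symmetric channels with crossover probability $0.1$. Then $h_1=1$, $h_2\approx1.680$ and $h_3\approx2.269$. The hidden bit attains the common information of the triple [12], so $\tilde\rho\approx0.469$ and $\delta\approx0.166$.

The result of [1] gives the optimal rate on $[1.566,2.269]$, which is 31% of the cache range, and a gap of $0.166$ elsewhere. Theorem 3 gives it on $[0.166,1.135]\cup[1.506,2.269]$, which is 76% of the range, and a gap below $0.042$ elsewhere.

### C. Exact Trade-off for Linear and Subfile Sources

**Definition 2.** A source is *decomposable* if, up to one-to-one relabelings of the alphabets,
$$X_i=\big(Q_i,\ (V_{\mathcal A}:i\in\mathcal A)\big),\qquad i=1,2,3,$$
where $\mathcal A$ ranges over the nonempty subsets of $\{1,2,3\}$, and:

- the seven variables $V_{\mathcal A}$ and the triple $Q=(Q_1,Q_2,Q_3)$ are mutually independent;
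- $Q_1,Q_2,Q_3$ are pairwise independent, and each is a function of the other two.

A constant $Q$ gives the shared-subfile model with arbitrary sizes. The class also contains every *linear* source, in which the $X_i$ are linear functions of a uniform vector over a finite field. Indeed, any three subspaces have bases of the above form, with $Q_3=Q_1+Q_2$ [14, Lemma 2].

**Theorem 4.** For every decomposable source and every $M\in[0,h_3]$,
$$R^*(M)=R^{UB}(M)=\max\{\ell_1,\ell_2,\ell_3,\ell_4,\ell_5\}.$$

*Proof.* By Theorem 2, only achievability is needed. Let $v_{\mathcal A}=H(V_{\mathcal A})$. The variables $Q_i$ have a common entropy $q$, and $H(Q)=2q$. Also $c=\min_iv_{\{i\}}$.

*Case $M\le h_3/2$.* Put a part of rate $c$ of each compressed $V_{\{i\}}$ in private description $i$. Put everything else in the common description. This shows that $\tilde\rho=c$, so $\delta=M_1$. The chord from $\mathsf O$ to $\mathsf A$ then lies on $\ell_1$, and Theorem 3(a) covers $[M_1,h_3/2]$.

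*Case $M\ge h_3/2$.* Let $R=\max_k\ell_k(M)$ and $r=2R$. By point $\mathsf B$, it suffices to show that $(2M-h_3,r,r,r)\in\mathcal G$.

Put a fraction $t_{\mathcal A}$ of the letters of $V_{\mathcal A}$, and a fraction $t_Q$ of the letters of $Q$, in the common description. Describe the remaining letters privately. The rates are
$$r_0(t)=\sum_{\mathcal A}t_{\mathcal A}v_{\mathcal A}+2qt_Q,\qquad r_i(t)=\sum_{\mathcal A\ni i}(1-t_{\mathcal A})v_{\mathcal A}+(1-t_Q)q .$$
Move all private rate in excess of $r$ to the common description. The least common rate obtained in this way is
$$r_0^*=\min_{t\in[0,1]^8}\ \max_{w\in[0,1]^3}\Big[r_0(t)+\sum_iw_i\big(r_i(t)-r\big)\Big].$$
The bracket is affine in each of $t$ and $w$. By the minimax theorem,
$$r_0^*=\max_{w\in[0,1]^3}\Big[\psi(w)-r\sum_iw_i\Big],$$
where
$$\psi(w)=\sum_{\mathcal A}v_{\mathcal A}\min\Big\{1,\sum_{i\in\mathcal A}w_i\Big\}+q\min\Big\{2,\sum_iw_i\Big\}.$$

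The planes $w_i+w_j=1$ and $\sum_iw_i\in\{1,2\}$ cut the cube into polytopes on which $\psi$ is affine. The maximum is attained at a vertex of one of them. Such a vertex solves three independent equations with $0/1$ coefficients and integer right-hand sides.

If one row of coefficients is a unit vector, the determinant is $\pm1$. The same holds if the rows include $(1,1,1)$ and a row of weight two, since their difference is a unit vector. In both cases the vertex is a $0/1$ vector. The only remaining system is $w_i+w_j=1$ for all three pairs, with solution $(\frac12,\frac12,\frac12)$.

At the indicator vector of a set of files, $\psi$ equals their joint entropy. At the remaining vertex,
$$2\psi(\tfrac12,\tfrac12,\tfrac12)=H(X_1,X_2)+H(X_3,V_{\{1,2\}})\le J .$$
Therefore
$$r_0^*\le\max\Big\{0,\ h_1-r,\ h_2-2r,\ h_3-3r,\ \frac{J-3r}2\Big\}.$$
Each of the five terms is at most $2M-h_3$. This follows, in order, from $M\ge h_3/2$, $R\ge\ell_2$, $R\ge\ell_3$, $R\ge\ell_4$ and $R\ge\ell_5$. ∎

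**Remark 5.** For independent subfiles of rates $(\rho_0,\rho',\rho)$, the four pieces of [1, Theorem 1] are exactly $\ell_1,\ell_2,\ell_5,\ell_4$. The multiple-request scheme of [1] is therefore optimal for that problem at every cache size. In particular, the pair $(2\rho',\frac23\rho')$ left open in [1, Sec. IV-A] is optimal.

The theorem also shows how much can be learned from entropies alone.

**Corollary 1.** (i) $L$ is the largest general lower bound on $R^*$ that depends only on $(h_1,h_2,h_3)$.

(ii) There are two symmetric sources with identical joint entropies and identical $\tilde\rho$ whose optimal rates, at one cache size, differ by $(h_3-h_1)/6>0$ and have ratio $4/3$.

*Proof.* (i) Take independent files with entropies $h_1\ge h_2-h_1\ge h_3-h_2$. They have the given parameters, and $J=h_3\le h_1+h_2$. Hence $\ell_5\le(\ell_2+2\ell_3)/3$, and Theorem 4 gives $R^*=L$.

(ii) Let $S_1,S_2,S_3$ be independent uniform bits. Consider the libraries
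$$\big((S_1,S_2),\ (S_1,S_3),\ (S_1,S_2\oplus S_3)\big)\quad\text{and}\quad\big((S_1,S_2),\ (S_1,S_3),\ (S_2,S_3)\big).$$
Both are symmetric, with $(h_1,h_2,h_3)=(2,3,3)$ and $\tilde\rho=0$. They have $J=5$ and $J=6$, respectively. Theorem 4 gives $R^*(2)=1/2$ for the first and $R^*(2)=2/3$ for the second. ∎

Consequently, no scheme can be certified to within a constant smaller than the $1/6$ of Theorem 3(c) by a lower bound that uses only joint entropies and $\tilde\rho$. Such a bound cannot certify a factor below $4/3$ either. We do not know whether $13/9$ can be lowered to $4/3$.

### D. The Left End of the Optimal Interval

The bound $L$ coincides with $\ell_2$ from $M_1$ onward, but our scheme meets it only from $\delta$ onward. For files of equal entropy, no scheme can meet it earlier.

**Theorem 5.** If $H(X_1)=H(X_2)=H(X_3)$, then $R^*(M)>\ell_2(M)$ for every $0\le M<\delta$.

The proof uses the inequality of Zhang and Yeung [15]. For any finite random variables $A,B,C,D$,
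$$2I(C;D)\le I(A;B)+I(A;C,D)+3I(C;D|A)+I(C;D|B). \tag{11}$$
It also uses an idea of Makarychev *et al.* [16]: the common information of a triple can be extracted when all three conditional mutual informations are negligible.

*Proof.* Suppose that $R^*(M)=\ell_2(M)$ for some $M<\delta$. Put $\mu=(h_3-h_1)/2-M$, so that $\mu>\tilde\rho$. Take codes approaching $(M,\ell_2(M))$, use the conventions in the proof of Theorem 2, and let $Z=(Z_1,Z_2)$.

*Step 1: the structure of the files given both caches.* Let $\{i,j,k\}=\{1,2,3\}$. As in [17], the chain rule and Fano's inequality give
$$R\gtrsim I(Y_{ij};X_i|Z_1)+I(Y_{ij};X_j|Z,X_i)\gtrsim H(X_i|Z_1)+H(X_j|Z,X_i).$$
Using $Y_{ji}$ gives the same bound with $Z_2$ in place of $Z_1$. Add these two bounds and $2M\gtrsim H(Z_1)+H(Z_2)$. Then submodularity yields
$$
\begin{aligned}
2M+2R&\gtrsim H(X_i)+H(Z,X_i)+2H(X_j|Z,X_i)\\
&=h_1+h_3-H(X_j,X_k|Z,X_i)+2H(X_j|Z,X_i).
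\end{aligned}
$$
The equality holds because $Z$ is a function of the library. Since $2M+2R=h_1+h_3$, we obtain
$$H(X_j,X_k|Z,X_i)\gtrsim2H(X_j|Z,X_i). \tag{12}$$
Averaging (12) with its counterpart for $k$ gives
$$I(X_j;X_k|Z,X_i)=o(1). \tag{13}$$
Also, $H(X_j,X_k|Z,X_i)\gtrsim h_3-h_1-2M=2\mu$. Together with (12), this gives
$$H(X_k|Z,X_i,X_j)\gtrsim\tfrac12H(X_j,X_k|Z,X_i)\gtrsim\mu. \tag{14}$$
Both (13) and (14) hold for every ordering of the files.

*Step 2: an auxiliary variable that makes the files nearly independent.* Let $W$ be a conditionally independent copy of $X_1$ given $(X_2,X_3,Z)$. Then $(W,X_2,X_3,Z)$ has the same law as $(X_1,X_2,X_3,Z)$. By (13),
$$I(X_2;X_3|Z,W)=o(1). \tag{15}$$
Put $\tau=I(X_1;X_2,X_3|Z)$. The chain rule and (13) give
$$\tau\le I(X_2;X_3|Z)+I(X_1;X_2|Z,X_3)+I(X_1;X_3|Z,X_2)=I(X_2;X_3|Z)+o(1).$$
Apply (11), conditionally on $Z$, to $(A,B,C,D)=(X_1,W,X_2,X_3)$. Using (13) and (15), we get
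$$I(X_1;W|Z)\gtrsim2I(X_2;X_3|Z)-\tau\gtrsim\tau .$$
By the construction of $W$, $I(X_1;X_2,X_3,W|Z)=\tau$. Hence
$$I(X_1;X_2,X_3|Z,W)=\tau-I(X_1;W|Z)=o(1). \tag{16}$$

*Step 3: a Gray-Wyner tuple with private rate $\mu$.* Let $U=(Z,W)$, $r_0=I(U;X)$ and $r_i=H(X_i|U)$. This tuple is in $\mathcal G$. Its coordinates sum to $h_3$ plus the left-hand sides of (15) and (16), that is, to $h_3+o(1)$.

By (14), $r_1\ge H(X_1|Z,X_2,X_3)\gtrsim\mu$. For $j=2,3$, we have $r_j=H(X_j|Z,X_1)\gtrsim\mu$.

Let $\mu_F=\min\{\mu,r_1,r_2,r_3\}$, so that $\mu_F\to\mu$. Move all private rate in excess of $\mu_F$ to the common description, and let $F\to\infty$. Since $\mathcal G$ is closed, $(h_3-3\mu,\mu,\mu,\mu)\in\mathcal G$. This contradicts $\mu>\tilde\rho$. ∎

**Remark 6.** In [1], $\delta$ appears as a bound on the loss of one scheme. For files of equal entropy, Theorems 3 and 5 show that it is a parameter of the optimal trade-off: it is the least cache size at which $R^*(M)+M=(h_1+h_3)/2$.

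## VI. Conclusions

For two receivers and three arbitrarily correlated memoryless files, we determined the optimal peak rate on $[\delta,h_3/2]$ and on $[M_0,h_3]$. At every cache size, the proposed scheme is within $(h_3-h_1)/6$ and within a factor $13/9$ of optimal. For linear and shared-subfile sources, five explicit lines give the entire trade-off.

For general sources, the exact rate on $(0,\delta)$ and $(h_3/2,M_0)$ remains open. Theorem 5 and Corollary 1 show that the entropy bound $L$ can fail to be tight on each of these intervals, so closing them will require converses that use more of the source's structure.
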